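# The Optimal Complexity of Valid Approximate Homotopy for Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

How many models does it take to solve a regression problem to accuracy $\epsilon$ for every candidate label, if the conformal set built from them must be valid? The approximate homotopy of Ndiaye and Takeuchi uses $O(1/\sqrt\epsilon)$ models for a smooth loss, whatever the dimension. We show that no method can combine this complexity with distribution-free coverage, and we determine the correct one. Consider the quadratic loss with an arbitrary convex regularizer, $n$ observations, $p\le n$ features and a label range of length $L$. On average, order $1+Lp/\sqrt{n\epsilon}$ fits are necessary and sufficient, however one interpolates between them. For symmetric piecewise constant paths, the sharp leading constant is $1/(2\sqrt\pi)$. For a general convex loss with modulus of smoothness $\omega$, the optimal worst-case number of pieces has order $1+L/\omega^{-1}(\epsilon/p)$. For the quadratic and absolute losses, these rates improve on discretized conformal prediction by a factor of order $n/p$.

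## 1 Introduction

Full conformal prediction [1] tests a candidate label $z$ by adding $(x_{n+1},z)$ to the data, refitting the model, and ranking the new residual among the others. Its coverage guarantee rests on the fit treating all $n+1$ points alike. In regression there is a continuum of candidates, so some approximation is usually needed.

Ndiaye and Takeuchi [2] observed that a solution computed for one candidate remains $\epsilon$-optimal for nearby candidates. They cover the label range with a piecewise constant path of $\epsilon$-solutions and read the conformal set off this path. Their complexity bound uses the fact that the path has few pieces. Their coverage argument uses the symmetry of the chosen $\epsilon$-solution in the data. A symmetric objective, however, has many $\epsilon$-solutions, and a rule that chooses one by rounding the last label is not symmetric.

We ask whether the two properties are compatible: *how short can a valid path of $\epsilon$-solutions be?*

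**Contributions.** Put $N=n+1$ and $m=\min(p,N)$.

- With $O(1/\sqrt\epsilon)$ pieces, coverage can be arbitrarily close to zero, whichever $\epsilon$-solutions are chosen. This already happens for ridge regression with i.i.d. data and absolute residuals (Proposition 1).
- For the quadratic loss and every convex regularizer, a randomized grid gives a symmetric path with about $1+Lm/(2\sqrt{\pi N\epsilon})$ ordinary fits (Theorem 1). The constant is optimal among symmetric piecewise constant paths (Theorem 2). The order is optimal among all valid methods that access the regularizer through a solver (Theorem 3). Thus the rate of [2] is attainable exactly when $p=O(\sqrt n)$, and it can be improved when $p=o(\sqrt n)$.
- For each convex loss with finite modulus of smoothness, we find the optimal worst-case complexity up to universal constants (Theorem 4). Validity has the effect of replacing $\epsilon$ by $\epsilon/m$.

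**Notation.** We write $[N]=\{1,\dots,N\}$ and $[a\pm t]=[a-t,a+t]$. The $e_i$ are standard basis vectors and $\|\cdot\|$ is the Euclidean norm. The matrix $X$ has rows $x_1^\top,\dots,x_N^\top$, rank $d\le m$ and column space $\mathcal C\subset\mathbb R^N$. The orthogonal projector onto $\mathcal C$ is $H$, and $h=H_{NN}$ is the leverage of the test point. Finally, $Y_z=(y_1,\dots,y_n,z)$. Proofs are in the appendix.

## 2 Background and Problem Setup

Let $\rho:\mathbb R\to\mathbb R$ and $\Omega:\mathbb R^p\to\mathbb R$ be convex, with the regularization parameter absorbed in $\Omega$. For a label vector $Y\in\mathbb R^N$, define

$$P(\beta;Y)=\sum_{i=1}^N\rho(Y_i-x_i^\top\beta)+\Omega(\beta),\qquad P_z=P(\cdot\,;Y_z).$$

We only consider designs for which these objectives have bounded sublevel sets, and we let $\hat\beta(Y)$ be the minimizer of least norm. A vector $\beta$ is an *$\epsilon$-solution at $z$* if

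$$G_z(\beta):=P_z(\beta)-\min P_z\le\epsilon .$$

Labels lie in an interval $I=[y_{\min},y_{\max}]$ of length $L$. The *quadratic loss* is $\rho(u)=u^2/2$.

An **$\epsilon$-homotopy** is a measurable, possibly randomized algorithm whose input is $(x_i,y_i)_{i\in[n]}$ and $x_N$, and whose output is a path $z\mapsto\beta(z)$ of $\epsilon$-solutions on $I$. Its number of **pieces** $T$ is the least number of open intervals that cover $I$ up to finitely many points and on each of which the path is constant. We allow $T=\infty$.

### 2.1 Valid and Symmetric Paths

Given a Borel conformity function $\psi:\mathbb R^2\to\mathbb R$, set $R_i(z)=\psi((Y_z)_i,x_i^\top\beta(z))$ and

$$\pi(z)=\frac1N\#\{i\in[N]:R_i(z)\ge R_N(z)\},\qquad \Gamma^{(\alpha)}=\{z\in I:\pi(z)>\alpha\}.$$

As in [2], the path is computed without reference to $\psi$ or $\alpha$. We call the homotopy

- **valid** if $\mathbb P(y_N\in\Gamma^{(\alpha)})\ge1-\alpha$ for every exchangeable law, every $\psi$ and every $\alpha\in(0,1)$;
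- **symmetric** if the law of $\beta(y_N)$ given the $N$ data points does not depend on their order.

Symmetry implies validity. Indeed, the data remain exchangeable given $\beta(y_N)$, and this single model produces all $N$ scores. If the scores are almost surely distinct, the coverage is also at most $1-\alpha+1/N$. Both of our algorithms are symmetric. Most of our lower bounds use only the following consequence of validity.

**Lemma 1.** *Consider a valid homotopy, an exchangeable law, a Borel set $S\subset\mathbb R^2$ and a real number $k\in(0,N)$. Suppose that almost surely at most $k$ of the $N$ pairs $(y_i,x_i^\top\beta(y_N))$ lie in $S$. Then the last pair lies in $S$ with probability at most $k/N$.*

**Existing Approaches.** Exact paths are available for ridge regression [3] and the Lasso [4]. Bisection applies when the conformal set is an interval [5]. Duality gaps and stability bounds yield supersets of the exact set [2, 6, 7]. The tournament correction [8] gives coverage $1-2\alpha$ for general approximations, typically at $n$ times their cost.

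The closest work is that of Chen, Chun and Barber [9], who obtain a symmetric piecewise constant path by rounding *all* labels to a fixed grid. To see what accuracy costs there, take an unpenalized model with an intercept and equal labels at distance $t$ from the grid. The optimization error is $Nt^2/2$ for the quadratic loss and $Nt$ for the absolute loss. This gives the second row of the following table, which lists orders of magnitude for small $\epsilon$.

| Path of $\epsilon$-solutions | Valid | Quadratic loss | Absolute loss |
|---|---|---|---|
| Round the test label [2] | no | $L/\sqrt\epsilon$ | $L/\epsilon$ |
| Round all labels [9] | yes | $L\sqrt{N/\epsilon}$ | $LN/\epsilon$ |
| This paper (optimal) | yes | $Lm/\sqrt{N\epsilon}$ | $Lm/\epsilon$ |

### 2.2 Short Paths Cannot Cover

Rounding only the test label is known to lack a guarantee, and it undercovers in simulations [8, 9]. The next result shows that no better choice of $\epsilon$-solutions avoids the problem.

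**Proposition 1.** *Take the quadratic loss, $\Omega=\frac\lambda2\|\cdot\|^2$, $p\ge N$ and $\psi(a,b)=|a-b|$. Let the $x_i$ be standard Gaussian and the $y_i$ uniform on $I$, all independent. Every $\epsilon$-homotopy satisfies*

$$\mathbb P(y_N\in\Gamma^{(\alpha)})\le\frac{4\,\mathbb E T}{L}\sqrt{\frac{\epsilon}{\alpha N}}+\delta_\lambda ,$$

*where $\delta_\lambda$ does not depend on the homotopy and tends to $0$ as $\lambda\to0$.*

With exact solves at its grid points, the algorithm of [2] has $T\le2+L/\sqrt{2\epsilon}$. For $\epsilon\le L^2$, its coverage is therefore at most $11/\sqrt{\alpha N}+\delta_\lambda$. The coverage statement of [2, Section 4.1] thus needs symmetry as an additional hypothesis. This objection does not apply to the enclosure of the exact set in [2, Section 4.2].

## 3 Homotopy Algorithm for the Quadratic Loss

We start from two elementary facts.

**Lemma 2.** *For the quadratic loss:*

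1. *$P(\beta;Y)-\min P(\cdot\,;Y)\ge\frac12\|X\beta-X\hat\beta(Y)\|^2$ for all $\beta$.*
2. *$\hat\beta(Y)$ depends on $Y$ only through $HY$, and $\hat\beta(Y+\xi)$ is a $\frac12\|H\xi\|^2$-solution of $P(\cdot\,;Y)$.*

Let $B$ be the ball of radius $r=\sqrt{2\epsilon}$ in $\mathcal C$. If $\xi$ is uniform on $B$, then $\hat\beta(Y_z+\xi)$ is an $\epsilon$-solution whose law is symmetric. As $z$ increases, we move $\xi$ in the direction $-He_N$, so that the fit does not change. When $\xi$ reaches the boundary of $B$, we send it to the other end of its chord and refit. This motion preserves the uniform law.

> **Algorithm 1** (`chord_homotopy`)
>
> 1. Draw $\xi$ uniformly from $B$. With $v=He_N$, write $\xi=\xi_\perp+t_0v$, where $\xi_\perp\perp v$.
> 2. Set the step size $s=2\sqrt{(2\epsilon-\|\xi_\perp\|^2)/h}$ and the grid $z_k=t_0+ks$, $k\in\mathbb Z$.
> 3. On each cell $[z_k-s/2,\,z_k+s/2)$ that meets $I$, return $\beta(z)=\hat\beta(Y_{z_k}+\xi_\perp)$.
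>
> If $h=0$, return the constant path $\hat\beta(Y_0+\xi)$ instead.

**Complexity.** Let $V_d$ be the volume of the $d$-dimensional unit ball.

**Theorem 1.** *For the quadratic loss and every convex $\Omega$, Algorithm 1 is a symmetric $\epsilon$-homotopy that makes one fit per piece. For every input with $X\neq0$,*

$$\mathbb E[T\mid\text{input}]=1+\frac{V_{d-1}}{V_d}\,L\sqrt{\frac h{2\epsilon}} .$$

*Under every exchangeable law,*

$$\mathbb E T\le1+\frac{L\sqrt{m(m+1)}}{2\sqrt{\pi N\epsilon}} .$$

For example, $\epsilon=L^2m(m+1)/N$ gives fewer than $1.29$ fits on average. By Lemma 2, the fitted values are then within $O(Lm/N)$ of the exact ones in root mean square.

If validity is not required, Lemma 2 allows the step $\sqrt{8\epsilon/h}$, which gives order $1+L\sqrt{m/(N\epsilon)}$ pieces on average. Algorithm 1 pays a further factor $\sqrt m$. We now show that this cannot be avoided.

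**Lower Bounds.** The first bound identifies the constant.

**Theorem 2.** *Take the quadratic loss, $\Omega=0$, $p\le N$, and i.i.d. data with standard Gaussian features and independent uniform labels. Every symmetric $\epsilon$-homotopy satisfies*

$$\mathbb E T\ge\Big(1-6\sqrt{p/N}\Big)\frac{Lp}{2\sqrt{\pi N\epsilon}} .$$

When $p\to\infty$ and $p/N\to0$, Theorems 1 and 2 agree up to a factor $1+o(1)$ and one piece.

The exact path in this example is affine, so one might hope to escape the bound by interpolating between fits. One might also try to obtain validity without symmetry. Neither changes the order.

To state this, we give the algorithm a powerful solver. In one **fit**, it submits any proper closed convex function $F$ that is bounded below, such as the loss on any data set with any nonnegative weights. It receives the least-norm minimizer of $F+\Omega$ and the value of $\Omega$ there. Fits may be chosen adaptively.

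**Theorem 3.** *Take the quadratic loss. There is an exchangeable law with the following properties.*

1. *For some convex $\Omega$, every valid $\epsilon$-homotopy has $\mathbb E T\ge Lm/(16\sqrt{N\epsilon})$.*
2. *Suppose an algorithm accesses $\Omega$ only through fits and is a valid $\epsilon$-homotopy for every coercive convex $\Omega$. Its path may have any shape. Then for some such $\Omega$, its expected number of fits is at least*
$$\frac{Lm}{2048\sqrt{N\epsilon}}-\frac18 .$$

Theorem 3 concerns paths that are valid for every conformity function. It does not exclude cheaper methods that are tailored to one score or that enlarge the prediction set.

**Related Work on Randomized Rounding.** Random linear perturbations of the objective are used in private learning [10]. Randomly shifted grids reduce switching in online learning [11]. A grid with random width and offset that reproduces a prescribed noise law is Wilson's layered multishift coupler [12], and Algorithm 1 applies that idea to the chords of a ball. The proof of Theorem 2 is an isoperimetric argument, as are the lower bounds for rounding and replicability in [13, 14].

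## 4 Homotopy Algorithm for General Convex Losses

We measure the regularity of the loss by its modulus of smoothness

$$\omega(t)=\sup_{u\in\mathbb R}\,[\rho(u+t)+\rho(u-t)-2\rho(u)].$$

Assume that $\rho$ is not affine and that $\omega$ is finite. Then $\omega$ is a convex increasing bijection of $[0,\infty)$.

**Examples.** A $\nu$-smooth loss, such as the Huber or logcosh loss, has $\omega(t)\le\nu t^2$. A $\nu$-Lipschitz loss has $\omega(t)\le2\nu t$. The power loss $|u|^q$ with $1\le q\le2$ has $\omega(t)=2t^q$. The Linex loss has $\omega=\infty$ and is not covered.

### 4.1 Paths from Swapped Samples

The labels no longer enter through a sufficient statistic, so we replace minimizers by samples. Put

$$\gamma=\frac{\epsilon}{48m},\qquad s=2\,\omega^{-1}(\gamma),\qquad f_z=2^{-P_z/(2\gamma)},\qquad Z_z=\int f_z,\qquad\mu_z=f_z/Z_z .$$

We work on the $d$-dimensional space $W=\operatorname{span}(x_1,\dots,x_N)$. If $d<p$, we replace $\Omega(w)$ by $\min_{w'\perp W}\Omega(w+w')$ and lift each output back to $\mathbb R^p$ using the minimizing $w'$ of least norm. This preserves convexity, objective values and symmetry.

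Ordinary rejection sampling of $\mu_z$ from a mixture of its two neighboring grid laws would need the ratio of their normalizing constants. We avoid this by sampling for $z$ and for its mirror image in the cell at the same time.

> **Algorithm 2** (`swap_homotopy`)
>
> Cover $I$ by $\lceil L/s\rceil$ consecutive cells of length $s$. In each cell $[a,b]$, repeat the following independent rounds until every $z$ has a model.
>
> 1. Draw one sample from $\mu_a$ and one from $\mu_b$. Name them $(\beta,\beta')$ in a uniformly random order.
> 2. Draw $U$ uniformly from $[0,1]$ and $\epsilon'$ uniformly from $[\epsilon/2,\epsilon]$.
> 3. Let $K_z=f_z(\beta)f_{a+b-z}(\beta')$. Set $\beta(z)=\beta$ for every unassigned $z$ such that
> $$2U(K_a+K_b)\le K_z\qquad\text{and}\qquad G_z(\beta)\le\epsilon' .$$
>
> A point shared by two cells takes its model from the left one.

**Theorem 4.** *Let $\tau=\omega^{-1}(\epsilon/m)$.*

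1. *For every convex $\Omega$, Algorithm 2 is a symmetric $\epsilon$-homotopy. On every input it draws at most $64$ samples per cell in expectation, and*
$$\mathbb E[T\mid\text{input}]\le105\,\lceil24L/\tau\rceil .$$
2. *For some convex $\Omega$, every valid $\epsilon$-homotopy has an input with $\mathbb E[T\mid\text{input}]\ge L/(20\tau)$.*

The bounds match for each individual loss. For $|u|^q$, the optimal order is $1+L(m/\epsilon)^{1/q}$. We have not optimized the constants.

For the quadratic loss, averaging over the data saves a factor $\sqrt{m/N}$ relative to this worst case. Robust losses need not enjoy any such saving.

**Proposition 2.** *Let $\rho=|\cdot|$ and $\Omega=0$, let $p$ be even, and let $N$ be any odd multiple of $p$. There is an exchangeable law under which every valid $\epsilon$-homotopy has $\mathbb E T\ge Lp/(64\epsilon)$.*

### 4.2 Practical Computation

**The prediction set.** For absolute residuals, a piece with model $\beta$ contributes its intersection with $[x_N^\top\beta\pm Q]$, as in [2, 9]. Here $Q$ is the $\lceil(1-\alpha)N\rceil$-th smallest training residual, or $\infty$ if this index exceeds $n$.

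**The label range.** Both algorithms extend to the whole real line and remain symmetric for unbounded labels. Restricting them to the range of the training labels loses at most $2/N$ in coverage, as in [2, 4].

**Inexact fits.** Algorithm 1 stays symmetric with any solver that depends on its data only through $X^\top X$ and $X^\top Y$, such as coordinate descent started at zero. By Lemma 2, solving to accuracy $\epsilon_0$ gives a path of $(\sqrt\epsilon+\sqrt{\epsilon_0})^2$-solutions. Warm starts from a neighboring piece are not covered.

**Sampling.** Theorem 4 counts pieces and exact samples, and is not a bound on running time. The first test in Algorithm 2 involves only the loss at the test point, because all other terms cancel. The second test requires $\min P_z$, but it can be dropped. Then $\beta(z)$ has law $\mu_z$, the path is still symmetric with the same complexity bounds, and by (4) below each $\beta(z)$ is an $\epsilon$-solution with probability at least $1-2^{-11m}$.

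The laws $\mu_z$ are log-concave, so approximate samplers such as [15] apply. Only the cell containing $y_N$ affects coverage. Hence an error $\delta$ in total variation per sample costs at most $64\delta$.

**Related Work on Sampling.** Gibbs samples serve as approximate minimizers in private learning [16]. Posterior samples are reweighted across candidate labels in [17], and [8] uses rejection sampling to implement its correction in that setting. Cancelling normalizing constants by a swap is borrowed from replica exchange [18].

## 5 Appendix

In the lower bounds of Theorems 3 and 4 we assume $p=m$. If $p>m$, give each unused coordinate the penalty $\beta_j^2$; the arguments are unchanged.

### 5.1 Proofs for Section 2

**Proof of Lemma 1.** Take $\psi=\mathbb 1_S$ and $\alpha=k/N$. If the last pair lies in $S$, then $\pi(y_N)\le k/N$, so $y_N\notin\Gamma^{(\alpha)}$. ∎

**Proof of Proposition 1.** Write $Y=Y_{y_N}$. Almost surely $XX^\top$ is invertible, and the least-norm interpolator shows that $\min P_{y_N}\le\frac\lambda2Y^\top(XX^\top)^{-1}Y$. Hence $\delta_\lambda:=\mathbb P(\min P_{y_N}>\epsilon)$ tends to $0$ as $\lambda\to0$.

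Outside this event, $\sum_iR_i(y_N)^2\le4\epsilon$. If $y_N$ is also covered, then more than $\alpha N$ scores are at least $R_N(y_N)$, so

$$|y_N-x_N^\top\beta(y_N)|\le2\sqrt{\epsilon/(\alpha N)} .$$

Given the input and the path, $y_N$ is uniform on $I$, and $x_N^\top\beta(\cdot)$ takes at most $T$ values outside a finite set. The displayed event thus has conditional probability at most $4T\sqrt{\epsilon/(\alpha N)}/L$. ∎

### 5.2 Proofs for Section 3

**Proof of Lemma 2.** Write $\hat\beta=\hat\beta(Y)$ and $g=X^\top(Y-X\hat\beta)$. Optimality gives $g\in\partial\Omega(\hat\beta)$. Expanding the square,

$$P(\beta;Y)-P(\hat\beta;Y)=\tfrac12\|X(\beta-\hat\beta)\|^2+\big[\Omega(\beta)-\Omega(\hat\beta)-\langle g,\beta-\hat\beta\rangle\big],$$

and the bracket is nonnegative. This proves part 1.

Up to a constant in $\beta$, we have $P(\beta;Y)=P(\beta;Y+\xi)+\langle H\xi,X\beta\rangle$. So the minimizers depend only on $HY$. Put $\Delta=X\hat\beta(Y+\xi)-X\hat\beta$. Part 1, applied at $Y+\xi$, gives

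$$P(\hat\beta(Y+\xi);Y)-P(\hat\beta;Y)\le-\tfrac12\|\Delta\|^2+\langle H\xi,\Delta\rangle\le\tfrac12\|H\xi\|^2 .\qquad∎$$

**Proof of Theorem 1.** We claim that for each $z$,

$$\beta(z)=\hat\beta(Y_z+\xi(z)),\qquad\text{with }\xi(z)\text{ uniform on }B. \tag{1}$$

If $h=0$, then $HY_z$ does not depend on $z$, and (1) is immediate. Otherwise $\|v\|^2=h$, so the chord of $B$ through $\xi$ in the direction $v$ is $\{\xi_\perp+tv:|t|\le s/2\}$. Given $\xi_\perp$, the offset $t_0$ is uniform on $[-s/2,s/2]$. If $z_k$ is the center of the cell containing $z$, then $z_k-z$ is therefore uniform on the same interval. So $\xi(z)=\xi_\perp+(z_k-z)v$ is uniform on $B$. Since $H(Y_{z_k}+\xi_\perp)=H(Y_z+\xi(z))$, claim (1) follows.

By Lemma 2, $\beta(z)$ is always an $\epsilon$-solution. Permuting the data permutes the coordinates of $Y_z$ and of the ball $B$ in the same way as the rows of $X$. This leaves the law of the perturbed objective unchanged, which proves symmetry.

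Given $\xi_\perp$, the cell boundaries form a uniformly shifted grid of step $s$, so the expected number of cells meeting $I$ is $1+L/s$. (In the equality of the theorem we count every cell as a piece; merging cells with equal models can only lower $T$.) The density of $\xi_\perp$ on the $(d-1)$-dimensional ball of radius $r$ is $s\sqrt h/(V_dr^d)$. Therefore

$$\mathbb E[1/s]=\frac{\sqrt h\,V_{d-1}}{r\,V_d},$$

which gives the first formula.

Log-convexity of the Gamma function gives $V_{d-1}/V_d\le\sqrt{(d+1)/(2\pi)}$. Exchangeability gives $\mathbb Eh=\mathbb E\operatorname{tr}H/N\le m/N$. The second bound follows from Jensen's inequality. ∎

**Proof of Theorem 2.** Condition on $X$, which has rank $p$. Write $Y=Y_{y_N}$ and $v_i=He_i$.

*Step 1: pieces bound derivatives.* Run the algorithm with point $i$ as the test point. This gives a path $\beta^{(i)}$ with $T_i$ pieces, independent of $y_i$. By symmetry, the law of

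$$u=X\beta^{(i)}(y_i)-HY$$

does not depend on $i$. By Lemma 2, $u\in B$.

Let $\phi:\mathcal C\to[-1,1]$ be smooth. On each piece, the derivative of $\phi(u)$ with respect to $y_i$ is $-\partial_{v_i}\phi(u)$. Its integral over the piece has absolute value at most $2$. Since $y_i$ is uniform on $I$,

$$\mathbb E[\partial_{v_i}\phi(u)\mid X]\le\frac2L\,\mathbb E[T_i\mid X]. \tag{2}$$

*Step 2: a vector field with large divergence.* Let $\kappa=\min\{\|w\|_1:w\in\mathcal C,\ \|w\|=1\}$. The convex set $H[-1,1]^N$ has support function $\|\cdot\|_1$ on $\mathcal C$, so it contains the ball of radius $\kappa$ in $\mathcal C$.

Fix $r'>r$. For $\|w\|\le r'$, let $\Phi^0(w)$ be the least-norm point of $[-1,1]^N$ with $H\Phi^0(w)=\kappa w/r'$, and set $\Phi^0=0$ elsewhere. Convolve $\Phi^0$ with a smooth even probability density on $\mathcal C$ of sufficiently small support. The result is a smooth map $\Phi:\mathcal C\to[-1,1]^N$ such that

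$$\sum_i\Phi_i(w)\,v_i=\kappa w/r'\qquad\text{on a neighborhood of }B.$$

Taking the divergence gives $\sum_i\partial_{v_i}\Phi_i=\kappa p/r'$ on $B$. Apply (2) with $\phi=\Phi_i$, sum over $i$, and let $r'\downarrow r$. After averaging over $X$, each $T_i$ has mean $\mathbb ET$. Thus

$$\mathbb E T\ge\frac{Lp\;\mathbb E\kappa}{2N\sqrt{2\epsilon}} . \tag{3}$$

*Step 3: Gaussian designs.* Let $A=\min_{\|b\|=1}\|Xb\|_1$. The symmetrization and contraction inequalities [19, 20] give, with independent random signs $\sigma_i$,

$$N\sqrt{2/\pi}-\mathbb EA\le2\,\mathbb E\Big\|\sum_i\sigma_ix_i\Big\|\le2\sqrt{Np}.$$

We also use the standard bounds $\mathbb E\|X\|_{\rm op}\le\sqrt N+\sqrt p$ [19] and $\operatorname{Var}\|X\|_{\rm op}\le1$ (the Gaussian Poincaré inequality [20]). They give $\mathbb E(\|X\|_{\rm op}-\sqrt N)_+\le2\sqrt p$. Since $\kappa\le\sqrt N$,

$$A\le\kappa\|X\|_{\rm op}\le\sqrt N\,\big[\kappa+(\|X\|_{\rm op}-\sqrt N)_+\big].$$

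Hence $\mathbb E\kappa\ge\sqrt{2N/\pi}-4\sqrt p$. Substitute this into (3) and use $4\sqrt{\pi/2}<6$. ∎

**Proof of Theorem 3.** Split the $N$ points into $m$ groups of sizes $1\le n_j\le2N/m$, and give group $j$ the feature $e_j$. Draw the labels independently and uniformly from $I$, and order the points uniformly at random. Let $\bar y_j$ be the mean label of group $j$. Given the input, the mean label of the test point's group is uniform on an interval of length at least

$$\Lambda=\frac{Lm}{2N}.$$

*Step 1: validity forces accuracy at the test point.* Fix $\Omega$. Let $\hat y_i=x_i^\top\hat\beta(Y_{y_N})$ and $D=|x_N^\top\beta(y_N)-\hat y_N|$. Condition on the unordered data. The conditional law is exchangeable, and almost surely the labels are distinct. For $t>\sqrt{2\epsilon/N}$, the set

$$S=\{(y_i,b):i\in[N],\ |b-\hat y_i|\ge t\}$$

is now deterministic. By Lemma 2, it contains at most $2\epsilon/t^2$ of the $N$ pairs. Apply Lemma 1 and average over the unordered data to get $\mathbb P(D\ge t)\le2\epsilon/(Nt^2)$.

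*Step 2: part 1.* Take $\Omega=0$, so that $\hat y_N$ is the mean label of the test point's group. With $t=2\sqrt{\epsilon/N}$, Step 1 gives $\mathbb P(D<t)\ge1/2$. The prediction $x_N^\top\beta(\cdot)$ takes at most $T$ values outside a finite set, so $\mathbb P(D<t)\le2t\,\mathbb ET/\Lambda$. Therefore $\mathbb ET\ge\Lambda/(4t)=Lm/(16\sqrt{N\epsilon})$.

*Step 3: a random regularizer.* Let $\delta=64\sqrt{\epsilon/N}$. For each $j\in[m]$ and each cell $[k\delta,(k+1)\delta]$ meeting $\{y/2:y\in I\}$, toss an independent fair coin. Let $g_j$ be the function $b\mapsto b^2/2$, replaced by its chord on every cell whose coin shows heads. It is convex and coercive, being the maximum of the parabola and finitely many lines. Set $\Omega(\beta)=\sum_jn_jg_j(\beta_j)$. The exact solution is characterized by

$$\bar y_j\in\hat\beta_j+\partial g_j(\hat\beta_j).$$

Suppose $\bar y_j=2c+w$, where $c$ is the center of a cell and $|w|<\delta$. If that cell shows tails, then $\hat\beta_j=c+w/2$. If it shows heads, then $\hat\beta_j-c$ is the projection of $w$ onto $[-\delta/2,\delta/2]$. Both statements hold whatever the other coins show. Since $2c\in\delta\mathbb Z$, the two values differ by $\frac12\operatorname{dist}(\bar y_j,\delta\mathbb Z)$.

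*Step 4: a fit reveals few coins.* Say that a fit returning $\beta$ *exposes*, for each $j$, the coins of the at most two closed cells containing $\beta_j$. Changing other coins leaves $\Omega$ unchanged near $\beta$. For a convex objective, being the least-norm minimizer is a local property, so the answer to the fit is also unchanged.

By induction, for a fixed input and random seed, changing the coins that are never exposed does not change the run. Now condition on the input, the seed, the answers and the exposed coins. The path and the number $C$ of fits are then fixed. The other coins are still fair and independent, and $y_N$ is still uniform and independent of them.

*Step 5: part 2.* Let $j$ be the test point's group. With conditional probability at least $1/2-\delta/(2\Lambda)$, we have $\operatorname{dist}(\bar y_j,\delta\mathbb Z)\ge\delta/4$. With conditional probability at most $4C\delta/\Lambda$, the point $\bar y_j/2$ lies in an exposed cell. When the first event occurs and the second does not, $\hat y_N$ has two equally likely values at least $\delta/8$ apart. Hence

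$$\mathbb P(D\ge\delta/16)\ge\frac12\Big[\frac12-\frac{\delta}{\Lambda}\Big(\frac12+4\,\mathbb EC\Big)\Big].$$

By Step 1, the left side is at most $512\epsilon/(N\delta^2)=1/8$. It follows that

$$\mathbb EC\ge\frac{\Lambda}{16\delta}-\frac18=\frac{Lm}{2048\sqrt{N\epsilon}}-\frac18 .$$

This is an average over the coins, so the same bound holds for at least one of their configurations. ∎

### 5.3 Proofs for Section 4

We use two classical theorems.

- *Prékopa's theorem* [21]: if $f(z,\beta)$ is jointly log-concave, then $z\mapsto\int f(z,\beta)\,d\beta$ is log-concave.
- *Banach's indicatrix theorem* [22]: if $g$ is continuous on a compact interval, then $\int_{\mathbb R}\#\{z:g(z)=t\}\,dt$ equals the total variation of $g$.

Fix a cell $[a,b]$ of Algorithm 2 with midpoint $c$. For $z=(1-\theta)a+\theta b$ with $\theta\in[0,1]$, define

$$A_\beta(z)=(1-\theta)P_a(\beta)+\theta P_b(\beta)-P_z(\beta),$$
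$$A_*(z)=(1-\theta)\min P_a+\theta\min P_b-\min P_z .$$

**Lemma 3.** *The functions $A_\beta$ and $A_*$ are continuous and concave, vanish at $a$ and $b$, and take values in $[0,\gamma]$. Moreover, $A_\beta(c)\le\gamma/2$.*

*Proof.* The map $(z,\beta)\mapsto P_z(\beta)$ is jointly convex. So $P_z(\beta)$ and $\min P_z$ are finite convex functions of $z\in\mathbb R$, which gives continuity, concavity and nonnegativity.

Only the loss at the test point contributes to $A_\beta$, so $A_\beta(c)\le\omega(s/2)/2=\gamma/2$. A nonnegative concave function on an interval is at most twice its value at the midpoint, so $A_\beta\le\gamma$. Finally, $A_*(z)\le A_\beta(z)$ when $\beta$ minimizes $P_z$. ∎

**Proof of Theorem 4, part 1.**

*Step 1: the law of $\beta(z)$.* Lemma 3 gives $f_a^{1-\theta}f_b^\theta\le f_z\le\sqrt2\,f_a^{1-\theta}f_b^\theta$. Apply this at $(z,\beta)$ and at $(a+b-z,\beta')$ and multiply:

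$$\min(K_a,K_b)\le K_a^{1-\theta}K_b^\theta\le K_z\le2K_a^{1-\theta}K_b^\theta\le2(K_a+K_b).$$

The pair $(\beta,\beta')$ has density $(K_a+K_b)/(2Z_aZ_b)$. It passes the first test at $z$ with probability $K_z/(2(K_a+K_b))$. Write $\chi(g)=\mathbb P(\epsilon'\ge g)$. The pairs that pass both tests have subprobability density

$$\frac{f_z(\beta)\,\chi(G_z(\beta))\,f_{a+b-z}(\beta')}{4Z_aZ_b}.$$

So $\beta(z)$ has density proportional to $f_z\,\chi(G_z)$ on $W$. This law depends on the data only through $P_z$ and $W$, so the algorithm is symmetric. The second test ensures that every assigned model is an $\epsilon$-solution.

*Step 2: a tail bound.* Translate a minimizer of $P_z$ to the origin. Convexity gives $G_z(\beta/2)\le G_z(\beta)/2$, and hence

$$\int2^{-G_z(\beta)/(4\gamma)}\,d\beta\le\int2^{-G_z(\beta/2)/(2\gamma)}\,d\beta=2^d\int2^{-G_z(\beta)/(2\gamma)}\,d\beta .$$

That is, $2^{G_z/(4\gamma)}$ has mean at most $2^d$ under $\mu_z$. By Markov's inequality,

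$$\mu_z(G_z>t)\le2^{\,d-t/(4\gamma)} . \tag{4}$$

For $t=\epsilon/2-\gamma$, the right side is at most $2^{-5m+1/4}\le1/16$.

*Step 3: the number of rounds.* We have

$$G_z(\beta)=\big[(1-\theta)G_a(\beta)+\theta G_b(\beta)\big]-A_\beta(z)+A_*(z). \tag{5}$$

Call $\beta$ *good* if both $G_a(\beta)$ and $G_b(\beta)$ are at most $\epsilon/2-\gamma$. By (5) and Lemma 3, a good $\beta$ passes the second test on the whole cell. The first test holds on the whole cell if $2U(K_a+K_b)\le\min(K_a,K_b)$.

Let $k_a=K_a/(Z_aZ_b)$ and $k_b=K_b/(Z_aZ_b)$. These are probability densities in $(\beta,\beta')$, with $\beta$-marginals $\mu_a$ and $\mu_b$. By Step 2, a round accepts the whole cell with probability at least

$$\frac14\iint\min(k_a,k_b)\,\mathbb 1_{\beta\text{ good}}\ \ge\ \frac14\Big(\iint\min(k_a,k_b)-\frac18\Big).$$

Lemma 3 gives $\sqrt{f_af_b}\ge2^{-1/4}f_c$, and Prékopa's theorem gives $Z_c^2\ge Z_aZ_b$. Therefore

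$$\iint\sqrt{k_ak_b}=\frac{\big(\int\sqrt{f_af_b}\big)^2}{Z_aZ_b}\ge2^{-1/2}.$$

By the Cauchy–Schwarz inequality,

$$\frac12\le\iint\min(k_a,k_b)\cdot\iint\max(k_a,k_b)\le2\iint\min(k_a,k_b).$$

So each round finishes the cell with probability at least $1/32$. The expected number of rounds is at most $32$, and each round draws two samples.

*Step 4: the number of pieces.* In one round, $\log K_z$ is concave in $z$. The first test thus selects an interval and creates at most two breakpoints.

The breakpoints of the second test solve $G_z(\beta)=\epsilon'$. They lie in the interval $J$ on which the affine bracket in (5) belongs to $[\epsilon/2-\gamma,\epsilon+\gamma]$. On $J$, the bracket has total variation at most $\epsilon/2+2\gamma$, and each of $A_\beta$ and $A_*$ has total variation at most $2\gamma$. By Banach's theorem, the expected number of solutions is at most

$$\frac2\epsilon\Big(\frac\epsilon2+6\gamma\Big)\le\frac54 .$$

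The rounds are i.i.d. and their number is a stopping time. By Wald's identity, a cell has at most $1+32\,(2+5/4)=105$ pieces in expectation. Finally, concavity of $\omega^{-1}$ gives $s\ge\tau/24$. ∎

**Proof of Theorem 4, part 2.** Let $t=5\tau$. By convexity, $\omega(t)\ge5\epsilon/m$, so there is a $u_0$ with

$$\rho(u_0+t)+\rho(u_0-t)-2\rho(u_0)\ge4\epsilon/m .$$

Put $a=(\rho(u_0+t)-\rho(u_0-t))/(2t)$ and $\tilde\rho(u)=\rho(u)-au$. Then $\tilde\rho(u_0+t)=\tilde\rho(u_0-t)\ge\tilde\rho(u_0)+2\epsilon/m$. By convexity, $\tilde\rho$ is coercive and exceeds its minimum by at least $2\epsilon/m$ outside $[u_0\pm t]$.

Take $\Omega(\beta)=a\sum_j\beta_j$. The data consist of $m$ *active* points $(e_j,w_j)$, with independent uniform labels $w_j$, and $N-m$ copies of $(0,y_{\min})$, in uniformly random order. Up to a constant, the objective is $\sum_j\tilde\rho(w_j-\beta_j)$. An $\epsilon$-solution therefore has at most $m/2$ active residuals outside $[u_0\pm t]$.

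Apply Lemma 1 with $k=m/2$ and $S=\{(y,b):y>y_{\min},\ |y-b-u_0|>t\}$. The test point is active with probability $m/N$. Given that it is active, its residual thus lies in $[u_0\pm t]$ with probability at least $1/2$. Its label is then uniform and independent of the path, so this probability is at most $2t\,\mathbb E[T\mid\text{active}]/L$. Hence $\mathbb E[T\mid\text{active}]\ge L/(20\tau)$, and the same bound holds for some input. ∎

**Proof of Proposition 2.** Write $N=p(2k+1)$. Give each feature $e_j$ a group of $2k+1$ labels: $k$ equal to $y_{\min}$, $k$ equal to $y_{\max}$, and one further label $w_j\in I$. The first $2k$ loss terms of a group have a sum that is minimal on $I$. So the optimization error of any $\beta$ is at least $\sum_j|w_j-\beta_j|$.

Define a law $\mathbb Q_q$ as follows. Choose $q$ groups uniformly at random and draw their $w_j$ independently and uniformly from $I$. Set $w_j=y_{\max}$ in the other groups. Order all points uniformly at random.

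Let $q=p/2+1$. Under $\mathbb Q_q$, at most $q/2$ pairs lie in

$$S=\{(y,b):y_{\min}<y<y_{\max},\ |y-b|>2\epsilon/q\}.$$

Let $\mathcal A$ be the event that the test label is one of the $q$ uniform labels. As in the previous proof, Lemma 1 gives $\mathbb E_{\mathbb Q_q}[T\mid\mathcal A]\ge Lq/(8\epsilon)$.

Under $\mathbb Q_{q-1}$, let $\mathcal A'$ be the event that the test point has label $y_{\max}$ and belongs to a group with $w_j=y_{\max}$. Its probability is $\frac12\cdot\frac{k+1}{2k+1}\ge\frac14$.

The input has the same law under $\mathbb Q_{q-1}(\cdot\mid\mathcal A')$ as under $\mathbb Q_q(\cdot\mid\mathcal A)$. In both cases, the test point's group is uniformly chosen and has $k$ training labels at each endpoint, and a uniformly chosen set of $q-1$ other groups carries the uniform labels. Therefore

$$\mathbb E_{\mathbb Q_{q-1}}T\ge\frac{Lq}{32\epsilon}\ge\frac{Lp}{64\epsilon}.\qquad∎$$
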